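\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tl}{\underline{t}}
\newcommand{\tu}{\overline{t}}
\newcommand{\mb}{\overline{m}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\textbf{When Is the D1 Payoff Unique?}\\
\textbf{Many Signals and a Resource Constraint}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study competitive signaling with any finite number of signals and any compact feasible set. Utility is quasi-linear, costs and productivity are continuous, and productivity is strictly increasing in a one-dimensional type. A \emph{trap} is a signal vector at which some type cannot distinguish herself from a range of lower types by a small feasible change. If there is only one trap, then for every prior and productivity function a D1 equilibrium exists and its payoffs are unique. Types below a threshold separate, and types above it pool at the trap. If costs have a bounded derivative in type, a single trap is also necessary for uniqueness across all productivity functions and priors, including priors whose support has a gap. In the two-signal model of Han and Sam (2024), D1 alone selects a unique outcome, and monotonicity follows without their additional restriction on beliefs.
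\end{abstract}

\section{Introduction}

A student divides a fixed number of hours among coursework, internships and other activities that employers observe. While she has hours to spare, she can distinguish herself from weaker students by doing more. Once they run out, she can only substitute one activity for another. Even if each activity is cheaper at the margin for abler students, a substitution need not be. A resource constraint can therefore destroy the ordering of types on which uniqueness results for signaling games rest.

Han and Sam (2024) solve one such problem. Their sender splits a budget between a cognitive signal, whose cost satisfies single crossing, and a non-cognitive signal, whose cost and return do not depend on type. They obtain a unique equilibrium among those whose beliefs satisfy Criterion D1 and are \emph{reasonable}, meaning that they ignore the non-cognitive signal while the budget is slack. Reasonableness is used to make the equilibrium monotone. Their analysis also uses pure strategies, a prior with full support, and a Lipschitz hypothesis on a differential equation.

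We determine exactly which costs and constraints make D1 payoffs unique for all priors and productivity functions. We keep the quasi-linear utility and competitive wages of Han and Sam, but allow any finite number of signals and any compact feasible set. Every signal may interact with type and with the other signals, in both cost and productivity. Strategies may be mixed.

The answer depends on the number of \emph{traps}. A signal vector is a trap for a type if every small feasible move away from it is at least as cheap for some type in a fixed range below hers. By compactness there is always one. Theorem \ref{main} shows that if there is only one, a D1 equilibrium exists and its payoffs are unique, for every prior and every continuous productivity function that is strictly increasing in type. If there is more than one, and costs have a bounded derivative in type, uniqueness fails for some prior and productivity function. The prior used in this converse has a gap in its support. Example \ref{ex} shows that uniqueness can also fail with a uniform prior, a linear budget and two signals that each satisfy single crossing.

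Theorem \ref{char} characterizes the equilibrium when there is a single trap. It gives formulas for the payoffs, the pooling threshold and the pooled wage, and shows that the signals are also unique under convexity conditions. Theorem \ref{hs} applies this to the model of Han and Sam. There the outcome is unique among \emph{all} D1 equilibria, and neither reasonable beliefs nor the Lipschitz hypothesis is needed. With smooth primitives, the belief also turns out to have no kink where the budget starts to bind.

\subsection*{Related Work}

Criterion D1 is due to Banks and Sobel (1987) and Cho and Kreps (1987). The closest general uniqueness results are those of Cho and Sobel (1990) and Ramey (1996). Cho and Sobel treat finitely many types under single crossing and find separation except possibly at the top. Ramey treats several signals and an interval of types. He uses a weaker condition of Engers (1987), which lets a higher type distinguish herself from all lower ones, and obtains separating equilibria. These papers give sufficient conditions. Not being a trap is a derivative-free relative of Engers's condition, restricted to feasible moves. On a compact set it must fail somewhere, and we show how much failure is compatible with uniqueness. Cho and Sobel and Ramey allow preferences that are not quasi-linear, which we do not.

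Separation below a threshold and pooling above it also arise with one bounded signal in Kartik (2009). Chen, Ishida and Suen (2022) find other forms of pooling when indifference curves cross twice. In a two-type model with AI-assisted signals, Vaccari (2026) obtains D1 pooling at a local peak of the high type's cost advantage. Such a peak is the two-type counterpart of a trap.

Our proofs borrow two ideas. Lemma \ref{escape} adapts the argument by which D1 breaks a pool in Cho and Sobel (1990) and Ramey (1996). Proposition \ref{perron} builds a best incentive-compatible allocation in the spirit of Riley (1979) and Engers (1987), using Perron's method as Ishii (1987) does for Hamilton--Jacobi equations. This replaces the differential equation approach of Mailath (1987).

\section{The Model}

Types lie in $T=[\tl,\tu]$, where $\tl<\tu$. The prior $G$ is any Borel probability measure on $T$. Its support $S$ is the set of types present in the market. A sender learns her type $t\in S$ and chooses a vector $m$, which we call her signal, from a nonempty compact set $\C\subset\mathbb{R}^n$. The leading case is the budget set
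\[
\mathcal{B}_M=\{m\in\mathbb{R}^n_+:m_1+\dots+m_n\le M\},\qquad M>0.
\]
Her productivity is $f(m,t)$. Receivers observe $m$ and pay a wage $w$ equal to her expected productivity. Her payoff is $w-c(m,t)$. We maintain two assumptions.

\begin{description}
\item[Assumption 1] $c:\C\times T\to\mathbb{R}$ is continuous.
\item[Assumption 2] $f:\C\times T\to\mathbb{R}$ is continuous and strictly increasing in $t$.
\end{description}

For a continuous function $U:S\to\mathbb{R}$, define
\[
W_U(m)=\min_{t\in S}\,[U(t)+c(m,t)],\qquad
\Gamma_U(m)=\argmin_{t\in S}\,[U(t)+c(m,t)].
\]
The function $W_U$ is continuous, and $\Gamma_U$ has nonempty values and a compact graph. If $U$ is the equilibrium payoff, type $t$ gains from $m$ exactly when its wage exceeds $U(t)+c(m,t)$. D1 eliminates a type if another type has a strictly lower threshold, so the surviving types are those in $\Gamma_U(m)$.

\begin{definition}[D1 equilibrium]\label{eqm}
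Let $\sigma:S\to\Delta(\C)$ be a Borel strategy and $\mu:\C\to\Delta(S)$ a belief. Put $w(m)=\mathbb{E}_{\mu(m)}f(m,t)$ and $U(t)=\sup_{m\in\C}[w(m)-c(m,t)]$. The pair $(\sigma,\mu)$ is a D1 equilibrium if:
\begin{enumerate}
\item for every $t\in S$, $\sigma(t)$-almost every signal attains $U(t)$;
\item at almost every signal sent, $\mu$ agrees with the conditional distribution of the type given the signal;
\item $\operatorname{supp}\mu(m)\subset\Gamma_U(m)$ for every $m\in\C$.
\end{enumerate}
Its \emph{outcome} is the joint distribution of type, signal and wage.
\end{definition}

The payoff $U$ is continuous because $c$ is uniformly continuous. By its definition,
\begin{equation}\label{opt}
w\le W_U,\qquad\text{and $m$ is optimal for $t$}\iff t\in\Gamma_U(m)\text{ and }w(m)=W_U(m).
\end{equation}
Off the path, Condition 3 is Criterion D1.\footnote{One may instead apply D1 only to wages between $f(m,\min S)$ and $f(m,\max S)$. The restriction is the same unless $W_U(m)\ge f(m,\max S)$. In that case no belief makes $m$ a profitable deviation, so the two versions give the same outcomes.} On the path, it says only that receivers attribute a signal to types for whom it is optimal.

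Proofs that do not follow their statements are in the appendix.

\section{Traps and Payoff Bounds}

The following notion depends on $\C$ and $c$ alone.

\begin{definition}
A signal $m\in\C$ is a \emph{trap for} $t\in(\tl,\tu]$ if there are $s\in[\tl,t)$ and a neighborhood $N$ of $m$ in $\C$ such that
\begin{equation}\label{trap}
\min_{\tau\in[\tl,s]}\,[c(m',\tau)-c(m,\tau)]\le c(m',t)-c(m,t)\qquad\text{for all }m'\in N.
\end{equation}
It is a \emph{trap} if it is a trap for some type.
\end{definition}

\begin{lemma}\label{top}
(a) If $s<t$, every minimizer of $c(\cdot,t)-c(\cdot,s)$ on $\C$ is a trap for $t$. In particular, a trap exists.
(b) If $\mb$ is the only trap, then $c(\mb,t)-c(m,t)$ is strictly decreasing in $t$ for every $m\ne\mb$.
\end{lemma}

\begin{proof}
For (a), take $\tau=s$ in \eqref{trap}. In (b), part (a) makes $\mb$ the unique minimizer for every $s<t$. Hence $c(\mb,t)-c(\mb,s)<c(m,t)-c(m,s)$.
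\end{proof}

The next proposition shows how to check for a single trap. Part (b) needs no separability of costs, and no single crossing in signals $2,\dots,n$.

\begin{proposition}\label{check}
Let $\C$ be convex.
\begin{enumerate}
\item[(a)] Let $\mb\in\C$. If $c(m+\lambda(\mb-m),t)-c(m,t)$ is strictly decreasing in $t$ for all $m\ne\mb$ and $\lambda\in(0,1]$, then $\mb$ is the only trap.
\item[(b)] Let $\C=\mathcal{B}_M$ and let $c$ be continuously differentiable in $m$. If $c_{m_1}$ and each $c_{m_1}-c_{m_i}$, $i\ge2$, are strictly decreasing in $t$, then $(M,0,\dots,0)$ is the only trap.
\item[(c)] Let $\C=\mathcal{B}_M$ and $c(m,t)=k(m)-\sum_i\theta_i(t)m_i$, with each $\theta_i$ strictly increasing. There is a single trap if and only if, for some $j$, $\theta_j-\theta_i$ is strictly increasing for all $i\ne j$.
\end{enumerate}
\end{proposition}

We now develop bounds on payoffs. A \emph{ceiling} is a bounded function $F:\C\times S\to\mathbb{R}$ that is upper semicontinuous in $m$ for each $t$, and nondecreasing and lower semicontinuous in $t$ for each $m$. For example, $f$ is a ceiling.

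\begin{definition}
Let $F$ be a ceiling and let $U:S\to\mathbb{R}$ be continuous. A \emph{witness} for type $t$ is a signal $m$ with $t\in\Gamma_U(m)$ and $W_U(m)\le F(m,t)$. The function $U$ is a \emph{lower solution} for $F$ if every type in $S$ has a witness. It is an \emph{upper solution} for $F$ if
\[
W_U(m)\ge F\bigl(m,\min\Gamma_U(m)\bigr)\qquad\text{for all }m\in\C.
\]
\end{definition}

Lower solutions are the payoffs of incentive-compatible allocations in which no wage exceeds the ceiling. Every D1 equilibrium payoff is an upper solution for $f$, because Condition 3 and \eqref{opt} give $f(m,\min\Gamma_U(m))\le w(m)\le W_U(m)$.

\begin{lemma}\label{comp}
Fix a ceiling $F$, an upper solution $V$, a continuous $U$, and $t\in S$. If every type $\tau\le t$ in $S$ has a witness for $U$, then $U(t)\le V(t)$.
\end{lemma}

\begin{proof}
Otherwise $U-V$ has a maximum $\delta>0$ on $S\cap[\tl,t]$. Let $t_0$ be the lowest maximizer and $m$ a witness for it. For $\tau<t_0$ in $S$,
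\[
V(\tau)+c(m,\tau)>U(\tau)-\delta+c(m,\tau)\ge W_U(m)-\delta=V(t_0)+c(m,t_0).
\]
Thus $\min\Gamma_V(m)\ge t_0$, and
\[
W_V(m)\le W_U(m)-\delta<F(m,t_0)\le F\bigl(m,\min\Gamma_V(m)\bigr).
\]
This contradicts the assumption on $V$.
\end{proof}

\begin{proposition}\label{perron}
Let $F$ be a ceiling.
\begin{enumerate}
\item[(a)] Let $U$ be a lower solution, $m\in\C$, and $q=\min_{t\in S}\max\{U(t)+c(m,t),F(m,t)\}$. Then $\max\{U,\,q-c(m,\cdot)\}$ is a lower solution.
\item[(b)] There is a largest lower solution $U_F$. It is the only function that is both a lower and an upper solution.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The minimum is attained by lower semicontinuity. Call the new function $\tilde U$. If $\tilde U(t)=U(t)$, an old witness for $t$ is still a witness, since $\tilde U\ge U$. If $\tilde U(t)>U(t)$, then $U(t)+c(m,t)<q$, and so $F(m,t)\ge q$. Also $\tilde U+c(m,\cdot)\ge q$, with equality at $t$. Hence $m$ is a witness for $t$.

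(b) For any $m\in\C$, the function $\inf F-c(m,\cdot)$ is a lower solution. Every lower solution is at most $\sup F-\min c$ and satisfies
\[
U(t)-U(\tau)\le\max_{m\in\C}|c(m,\tau)-c(m,t)|.
\]
The pointwise supremum $U_F$ of all lower solutions is therefore finite and continuous.

Fix $t$. Take lower solutions $U_k$ with $U_k(t)\to U_F(t)$ and witnesses $m^k$ for $t$. Along a subsequence, $m^k\to m$. For all $\tau\in S$,
\[
U_k(t)+c(m^k,t)\le U_F(\tau)+c(m^k,\tau),\qquad U_k(t)+c(m^k,t)\le F(m^k,t).
\]
Passing to the limit, and using upper semicontinuity of $F(\cdot,t)$, shows that $m$ is a witness for $t$ under $U_F$. So $U_F$ is a lower solution.

Suppose the upper solution inequality fails at $m$. Then $F(m,t)>W_{U_F}(m)$ on $\Gamma_{U_F}(m)$, while $U_F(t)+c(m,t)>W_{U_F}(m)$ elsewhere. The attained minimum $q$ in (a) therefore exceeds $W_{U_F}(m)$. Part (a) gives a lower solution that exceeds $U_F$ on $\Gamma_{U_F}(m)$, which is impossible. Uniqueness follows from Lemma \ref{comp}.
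\end{proof}

Traps enter the analysis through the next lemma.

\begin{lemma}\label{escape}
Let $U$ be an upper solution for $f$. If $m$ is not a trap, then $f(m,t)\le W_U(m)$ for every $t\in\Gamma_U(m)$.
\end{lemma}

\begin{proof}
Suppose $t\in\Gamma_U(m)$ and $f(m,t)>W_U(m)$. Then $t>\min\Gamma_U(m)\ge\tl$. By continuity, there are $s\in[\tl,t)$ and a neighborhood $N$ of $m$ on which $f(\cdot,s)>W_U$. Since $m$ is not a trap, some $m'\in N$ satisfies
\[
c(m',t)-c(m,t)<c(m',\tau)-c(m,\tau)\qquad\text{for all }\tau\le s.
\]
For $\tau\in S$, add the inequality $U(t)+c(m,t)\le U(\tau)+c(m,\tau)$. It follows that $\min\Gamma_U(m')>s$. Hence $f(m',\min\Gamma_U(m'))>f(m',s)>W_U(m')$, a contradiction.
\end{proof}

Define
\[
\Sigma_U(t)=\{m\in\C:t\in\Gamma_U(m),\ f(m,t)=W_U(m)\}.
\]
These are the signals that give $t$ the payoff $U(t)$ when she is paid her productivity, and that no other type then gains by imitating. The graph of $\Sigma_U$ is compact. By Assumption 2, its values at different types are disjoint.

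\begin{corollary}\label{reveal}
In a D1 equilibrium with payoff $U$, let $m$ be optimal for some type and not a trap. Put $t=\max\Gamma_U(m)$. Then $\mu(m)$ is the point mass at $t$, and $m\in\Sigma_U(t)$.
\end{corollary}

\begin{proof}
By \eqref{opt}, the mean of $f(m,\cdot)$ under $\mu(m)$ is $W_U(m)$. By Lemma \ref{escape}, $f(m,\cdot)\le W_U(m)$ on $\Gamma_U(m)$, which contains the support of $\mu(m)$. Now use Assumption 2.
\end{proof}

\section{Unique D1 Equilibrium}

Our main result is the following.

\begin{theorem}\label{main}
Fix a compact set $\C$ and a cost function $c$ satisfying Assumption 1.
\begin{enumerate}
\item[(a)] Suppose there is a single trap. Then, for every prior $G$ and every $f$ satisfying Assumption 2, a D1 equilibrium exists, and all D1 equilibria have the same payoff function on $S$.
\item[(b)] Suppose there is more than one trap, and $c$ is differentiable in $t$ with $c_t$ bounded. Then some $G$ and $f$ admit two D1 equilibria whose payoffs differ with positive probability. One may take $f(m,t)=b(m)+Lt$ with $b$ continuous and $L>0$, and $G$ a mixture of a uniform distribution and one higher atom.
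\end{enumerate}
\end{theorem}

\subsection{Description of the Equilibrium}

Suppose $\mb$ is the only trap. The equilibrium is built from two functions. The first is $R=U_f$, the largest lower solution for $f$. It is the most a type can obtain in an incentive-compatible allocation that pays nobody more than her productivity. It depends on the prior only through $S$. The second is the mean productivity of an upper pool at the trap:
\[
A(t)=\mathbb{E}_G[f(\mb,\tau)\mid\tau\ge t]\quad\text{for }t<\max S,\qquad A(\max S)=f(\mb,\max S).
\]
A wage at $\mb$ strictly attracts type $t$ when it exceeds $R(t)+c(\mb,t)$. A pool starting at $t$ can finance it when it is at most $A(t)$. The highest wage that passes the second test whenever it passes the first is
\begin{equation}\label{p}
p=\min_{t\in S}\max\{R(t)+c(\mb,t),\,A(t)\}.
\end{equation}
The corresponding payoff and threshold are
\begin{equation}\label{ustar}
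U^*(t)=\max\{R(t),\,p-c(\mb,t)\},\qquad
t_h=\min\{t\in S:R(t)+c(\mb,t)\le p\}.
\end{equation}
The threshold may be either endpoint of $S$, so complete pooling and complete separation are both covered. We write $\Sigma=\Sigma_{U^*}$.

\subsection{Characterization of the Equilibrium}

\begin{theorem}\label{char}
Suppose $\mb$ is the only trap. A D1 equilibrium exists, and it can be taken in pure strategies if $G$ has no atoms. Every D1 equilibrium has payoff $U^*$ and the following form.
\begin{enumerate}
\item[(a)] Every type above $t_h$ sends $\mb$ and is paid $p$.
\item[(b)] Almost every type $t<t_h$ sends signals in $\Sigma(t)$, is identified, and is paid her productivity.
\item[(c)] Suppose $t_h$ is an atom. If $t_h<\max S$, she sends $\mb$ with the unique probability that makes mean productivity at $\mb$ equal to $p$, and otherwise sends signals in $\Sigma(t_h)$. If $t_h=\max S$, she sends signals in $\Sigma(t_h)$.
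\end{enumerate}
Suppose in addition that $\C$ is convex, $f-c$ is strictly quasi-concave in $m$, and $c(\cdot,t)-c(\cdot,s)$ is quasi-convex whenever $s<t$. Then each $\Sigma(t)$ has at most one element, and the D1 outcome is unique.
\end{theorem}

\subsection{Cognitive and Non-Cognitive Signals}

In Han and Sam (2024), $n=2$, $\C=\mathcal{B}_M$, $S=T$, and
\[
c(m,t)=c^0(m_1,t)+h(m_2),\qquad f(m,t)=f^0(m_1,t)+\alpha m_2.
\]
We use the following parts of their assumptions. The functions $c^0$, $f^0$ and $h$ are differentiable, and $f^0$ is strictly increasing in $t$. For $x>x'$, the difference $c^0(x,t)-c^0(x',t)$ is strictly decreasing in $t$. The function $f^0-c^0$ is strictly concave in its first argument, and $h$ is strictly convex. The maximizer $m_2^\circ$ of $\alpha y-h(y)$ lies in $(0,M)$. Let
\[
H(x)=\max_{0\le y\le M-x}[\alpha y-h(y)].
\]

\begin{theorem}\label{hs}
In this model $(M,0)$ is the only trap, and the following hold.
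\begin{enumerate}
\item[(a)] There is exactly one D1 outcome. Each type $t\ne t_h$ has a single optimal signal $m^*(t)$, the same in every D1 equilibrium. Above $t_h$ it is $(M,0)$. On $[\tl,t_h)$, $m_1^*$ is continuous and strictly increasing.
\item[(b)] In every D1 equilibrium, every optimal signal satisfies
\begin{equation}\label{m2}
m_2=\min\{m_2^\circ,M-m_1\}.
\end{equation}
Along any selection of optimal signals, $m_1$ and $m_1+m_2$ are nondecreasing in type and $m_2$ is nonincreasing. The outcome can be supported by beliefs that depend on $m_1$ alone.
\item[(c)] Suppose $f^0$ and $c^0$ are continuously differentiable and $f^0_t>0$. Then the inverse $\nu$ of $m_1^*$ is continuously differentiable on $m_1^*((\tl,t_h))$, where
\[
f^0_t(x,\nu(x))\,\nu'(x)=c^0_x(x,\nu(x))-f^0_x(x,\nu(x))-H'(x).
\]
\end{enumerate}
\end{theorem}

Beliefs that depend on $m_1$ alone are reasonable, so that requirement removes no D1 outcome. By \eqref{m2}, the budget binds exactly when $m_1\ge M-m_2^\circ$. This gives the low threshold of Han and Sam. They state that the belief has a kink there, because two different differential equations apply on the two sides. Part (c) corrects this. The equations differ by $h'(M-x)-\alpha$, which vanishes at $x=M-m_2^\circ$. The kink lies in the relation \eqref{m2} between the two signals.

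\subsection{Multiple D1 Equilibria}

Theorem \ref{hs} does not extend to arbitrary pairs of cognitive signals, even with a uniform prior.

\begin{example}\label{ex}
Let $G$ be uniform on $[0,1]$, $n=2$, $\C=\mathcal{B}_{1/10}$ and $f(m,t)=t$. With $\eta(t)=e^{-t}\cos4\pi t$, let
\[
c(m,t)=m_1^2+m_2^2+\Bigl(2-t-\frac{\eta(t)}{20}\Bigr)m_1+(2-t)m_2.
\]
Costs are separable, increasing and strictly convex in the signals, and $0\le c<1/4$. Both marginal costs are strictly decreasing in type, since $|\eta'|\le1+4\pi<20$.

Let all types pool at any $m$ with $m_1+m_2=1/10$. The wage is $1/2$, so every payoff exceeds $1/4$. A feasible deviation $m+d$ has $d_1+d_2\le0$, and $\Gamma_U(m+d)$ is the set of maximizers of
\[
t(d_1+d_2)+\eta(t)d_1/20.
\]
For $t>1/4$ we have $\eta(1/4)<\eta(t)<\eta(0)$, so some maximizer lies in $[0,1/4]$. Attributing the deviation to that type satisfies D1 and gives the deviator at most $1/4$. Thus every point of the budget line supports a pooling D1 equilibrium. Their payoff functions are distinct, because each equals a constant plus $t/10+\eta(t)m_1/20$.
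\end{example}

Theorem \ref{main} also limits what is possible with multidimensional types. Suppose the sender privately knows a further characteristic $z$ in a compact convex set $Z\subset\mathbb{R}^d$. It affects her cost but not her productivity. Definition \ref{eqm} applies with $(t,z)$ as the type.

\begin{corollary}\label{multi}
Let $c(m,t,z)$ and its derivatives in $(t,z)$ be continuous. Suppose D1 payoffs are unique for every prior on $T\times Z$ and every $f$ satisfying Assumption 2. Then $c(m,t,z)-c(m',t,z)$ does not depend on $z$, for any $m$, $m'$ and $t$.
\end{corollary}

\section{Conclusion}

In a quasi-linear competitive market whose costs have a bounded derivative in type, D1 payoffs are unique for all priors and productivity functions exactly when there is a single trap. On a budget set this holds if the marginal cost of one signal falls with type, and falls faster than that of every other signal. The cognitive signal of Han and Sam plays this role.

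The necessity result uses priors with a gap and an atom. Example \ref{ex} shows that multiplicity does not require either feature, but we have not identified the exact condition for uniqueness when priors must have a positive density on $T$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section*{Proof of Proposition \ref{check}}

(a) Let $m\ne\mb$. The signals $m'=m+\lambda(\mb-m)$ approach $m$ as $\lambda\downarrow0$ and violate \eqref{trap} for all $s<t$. So $m$ is not a trap. A trap exists by Lemma \ref{top}, and it must be $\mb$.

(b) Let $e_i$ be the unit vectors and $\mb=Me_1$. Then
\begin{equation}\label{dec}
\mb-m=\Bigl(M-\sum_im_i\Bigr)e_1+\sum_{i\ge2}m_i(e_1-e_i).
\end{equation}
For $m\ne\mb$ the coefficients are nonnegative and not all zero. The derivative of $c$ in the direction $\mb-m$ is therefore strictly decreasing in $t$ at every point. Integrate along the segment and apply (a).

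(c) If such a $j$ exists, relabel it as $1$. Then \eqref{dec} verifies the hypothesis of (a), since $k$ does not depend on $t$. Conversely, let $\mb$ be the only trap and $s<t$. By Lemma \ref{top}(a), $\mb$ is the unique maximizer of $\sum_i(\theta_i(t)-\theta_i(s))m_i$. The coefficients are positive, so $\mb=Me_j$ for some $j$. Apply Lemma \ref{top}(b) with $m=Me_i$. \qed

\section*{Proofs of Theorem \ref{main}(a) and Theorem \ref{char}}

It suffices to prove Theorem \ref{char}. Define
\[
F(m,t)=f(m,t)\quad\text{for }m\ne\mb,\qquad F(\mb,t)=A(t).
\]
The function $A$ is nondecreasing and satisfies $f(\mb,t)\le A(t)\le f(\mb,\max S)$. It is left-continuous on $S$: below $\max S$ by continuity of measure, and at $\max S$ by these bounds. So $A$ is lower semicontinuous. Since $A\ge f(\mb,\cdot)$, each $F(\cdot,t)$ is upper semicontinuous. Thus $F$ is a ceiling and $F\ge f$.

\begin{lemma}\label{above}
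Let $U$ be continuous and $a=\min\Gamma_U(\mb)$. If $t>a$ and $t\in\Gamma_U(m)$, then $m=\mb$.
\end{lemma}

\begin{proof}
Adding $U(t)+c(m,t)\le U(a)+c(m,a)$ and $U(a)+c(\mb,a)\le U(t)+c(\mb,t)$ gives $c(\mb,a)-c(m,a)\le c(\mb,t)-c(m,t)$. Apply Lemma \ref{top}(b).
\end{proof}

\begin{lemma}\label{unique}
Every D1 equilibrium has payoff $U_F$.
\end{lemma}

\begin{proof}
Let $U$ be the payoff and $a=\min\Gamma_U(\mb)$. By \eqref{opt} and Lemma \ref{above}, all types above $a$ send $\mb$ and no type below $a$ does. If $a<\max S$, then $\mb$ has positive probability, and Bayes' rule gives $w(\mb)\ge A(a)$. If $a=\max S$, Condition 3 gives $w(\mb)=A(a)$. In both cases $W_U(\mb)\ge A(a)$. As $U$ is an upper solution for $f$, it is an upper solution for $F$.

We next show that every type has a witness for the ceiling $F$. This is clear on the closed set $E=\{t\in S:\Sigma_U(t)\ne\emptyset\}$. By Corollary \ref{reveal} and Condition 2,
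\begin{equation}\label{ae}
\text{for almost every pair }(t,m),\text{ either }m=\mb\text{ or }m\in\Sigma_U(t).
\end{equation}
Hence almost every type outside $E$ sends $\mb$ with probability one.

Fix $t\in S\setminus E$. Every small neighborhood of $t$ misses $E$ and has positive mass, so it contains types for whom $\mb$ is optimal. Since $\Gamma_U(\mb)$ is closed, $t\in\Gamma_U(\mb)$. Also $w(\mb)=W_U(\mb)$. All types above $t$ send $\mb$, because $t\ge a$. If $t$ is an atom, she too sends $\mb$ with probability one. Any other members of the pool lie below $t$. Bayes' rule thus gives $w(\mb)\le A(t)$ when $t<\max S$, and this inequality is automatic when $t=\max S$. So $\mb$ is a witness for $t$.

By Proposition \ref{perron}(b), $U=U_F$.
\end{proof}

For the rest of this proof, $W$, $\Gamma$ and $\Sigma$ refer to $U_F$. Put $a=\min\Gamma(\mb)$ and $q=W(\mb)$.

\begin{lemma}\label{exist}
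There is a D1 equilibrium in which $\mu(m)$ is the point mass at $\max\Gamma(m)$ for every $m\ne\mb$. Only type $a$ may randomize, and only if she is an atom.
\end{lemma}

\begin{proof}
Since $F\ge f$, $U_F$ is an upper solution for $f$. By Lemma \ref{escape}, a witness $m\ne\mb$ for $t$ lies in $\Sigma(t)$. Every type below $a$ has such a witness, and $\mb\notin\Sigma(t)$ for these types. Let them follow a Borel selection from $\Sigma$, which exists because its graph is compact.

By Lemma \ref{above}, the witness of each type $t>a$ is $\mb$, so $t\in\Gamma(\mb)$ and $q\le A(t)$. Let these types send $\mb$.

The upper solution inequality gives $q\ge A(a)$. If $q=A(a)$, let $a$ send $\mb$. If $q>A(a)$, she has a witness $m^a\in\Sigma(a)\setminus\{\mb\}$. Let her send $m^a$ if $a=\max S$. Otherwise,
\[
\mathbb{E}_G[f(\mb,\tau)\mid\tau>a]=\inf_{t\in S,\,t>a}A(t)\ge q>A(a).
\]
Then $a$ is an atom. Let her randomize between $\mb$ and $m^a$ so that mean productivity at $\mb$ is $q$.

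At $\mb$, use Bayes' rule if $a<\max S$, and the point mass at $a$ otherwise. Then $w(\mb)\le q$, with equality if any type sends $\mb$. At $m\ne\mb$, use the stated belief. Lemma \ref{escape} gives $w(m)\le W(m)$. If type $t$ sends $m\ne\mb$, then
\[
f(m,t)=W(m)\ge f(m,\max\Gamma(m)),
\]
so $t=\max\Gamma(m)$ and $w(m)=W(m)$. Conditions 2 and 3 therefore hold. Every type obtains $U_F(t)$, and $w\le W$ rules out anything better.
\end{proof}

\begin{lemma}\label{formula}
$U_F=U^*$, $q=p$ and $a=t_h$.
\end{lemma}

\begin{proof}
Since $F\ge f$, $R$ is a lower solution for $F$. By Proposition \ref{perron}(a), so is $U^*$. Hence $U_F\ge U^*$, and in particular $q\ge p$.

For the reverse inequalities, fix $t\in S$ and consider witnesses under $U_F$. If $\mb$ is a witness for $t$, then $q\le A(t)$ and $U_F(t)=q-c(\mb,t)$. Otherwise $t\le a$ by Lemma \ref{above}. Every type $\tau\le t$ then has a witness other than $\mb$, which is also a witness for the ceiling $f$. Lemma \ref{comp}, with ceiling $f$ and $V=R$, gives $U_F(t)\le R(t)$. Hence $q\le R(t)+c(\mb,t)$.

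In both cases $q\le\max\{R(t)+c(\mb,t),A(t)\}$. So $q\le p$, and then $U_F\le U^*$. Finally, $U^*+c(\mb,\cdot)=\max\{R+c(\mb,\cdot),p\}$, whose lowest minimizer is $t_h$.
\end{proof}

These lemmas give existence, the payoff formula and part (a). Part (b) follows from \eqref{ae} and Corollary \ref{reveal}. For (c), suppose first that $t_h<\max S$. The wage at $\mb$ is $p$ by (a), and the pool's mean productivity is strictly decreasing in the probability that $t_h$ joins it. Her other signals lie in $\Sigma(t_h)$ by \eqref{ae}. If $t_h=\max S$ and she sends $\mb$, then $W(\mb)=w(\mb)=f(\mb,t_h)$, so $\mb\in\Sigma(t_h)$ as well.

It remains to prove the last statement. For $t\in S$, let
\[
K(t)=\{m\in\C:U^*(t)+c(m,t)\le U^*(s)+c(m,s)\text{ for all }s\in S,\ s<t\}.
\]
This set contains $\Sigma(t)$ and is convex by quasi-convexity. If $m\in K(t)$, then $\max\Gamma(m)\ge t$. If also $m\ne\mb$, Lemma \ref{escape} gives
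\begin{equation}\label{bound}
f(m,t)\le f(m,\max\Gamma(m))\le W(m)\le U^*(t)+c(m,t).
\end{equation}
On $\Sigma(t)$ we have $f(\cdot,t)-c(\cdot,t)=U^*(t)$. If $\Sigma(t)$ had two elements, strict quasi-concavity would give $f(\cdot,t)-c(\cdot,t)>U^*(t)$ on the open segment between them. That segment lies in $K(t)$ and contains points other than $\mb$, contradicting \eqref{bound}. Parts (a)--(c) now determine the outcome. \qed

\section*{Proof of Theorem \ref{main}(b)}

The result follows from two lemmas.

\begin{lemma}
Let $c$ be differentiable in $t$ with $c_t$ bounded. If there is more than one trap, then some type has two traps.
\end{lemma}

\begin{proof}
Suppose no type has two traps. By Lemma \ref{top}(a), each $t>\tl$ has exactly one, say $x(t)$, and it is the unique minimizer of $c(\cdot,t)-c(\cdot,r)$ for every $r<t$. For $t\ge r$, let
\[
V_r(t)=\min_{m\in\C}[c(m,t)-c(m,r)].
\]
The function $V_r$ is Lipschitz, and $V_r(r)=0$. For $\tau\in(r,\tu)$, it lies below $c(x(\tau),\cdot)-c(x(\tau),r)$ and touches it at $\tau$. So $V_r'(\tau)=c_t(x(\tau),\tau)$ for almost every $\tau>r$.

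This derivative does not depend on $r$. Hence $V_{\tl}(t)-V_{\tl}(r)=V_r(t)$ for $\tl<r<t$, and
\[
c(x(t),r)-c(x(t),\tl)=V_{\tl}(t)-V_r(t)=V_{\tl}(r).
\]
Thus $x(t)$ minimizes $c(\cdot,r)-c(\cdot,\tl)$, and $x(t)=x(r)$. So there is only one trap.
\end{proof}

\begin{lemma}
If a type $t$ has two traps $m^1\ne m^2$, the conclusion of Theorem \ref{main}(b) holds.
\end{lemma}

\begin{proof}
Raising $s$ preserves \eqref{trap}, so one $s\in(\tl,t)$ serves for both traps. Let $S=[\tl,s]\cup\{t\}$. For $i=1,2$, define
\[
\Gamma_i(m)=\argmin_{\tau\in S}\,[c(m,\tau)-c(m^i,\tau)],\qquad
K_i=\operatorname{cl}\{m\in\C:\Gamma_i(m)=\{t\}\}.
\]
By \eqref{trap}, $m^i\notin K_i$.

Suppose both $m^2\in K_1$ and $m^1\in K_2$. Then $t$ both minimizes and maximizes $c(m^2,\cdot)-c(m^1,\cdot)$ on $S$, so this difference is constant. It follows that $K_1=K_2$, contradicting $m^2\notin K_2$. We may therefore label the traps so that $m^1\notin K_1\cup K_2$.

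Take disjoint balls around $m^1$ and $m^2$, the first missing $K_1\cup K_2$ and the second missing $K_2$. Adding bump functions of heights $2$ and $1$ on these balls gives a continuous $\beta:\C\to[0,2]$ with
\[
\beta(m^1)=2,\qquad\beta(m^2)=1,\qquad\beta\le\beta(m^i)-1\ \text{ on }K_i\quad(i=1,2).
\]
Let $B=\max_{m,\tau}|c(m,\tau)-c(m,t)|$ and $L=(2+2B)/(t-s)$. Set
\[
f(m,\tau)=c(m,t)+\beta(m)+L(\tau-t).
\]
Let $G$ spread mass $\varepsilon$ uniformly on $[\tl,s]$ and put the rest at $t$, where $1/\varepsilon=L\,(t-(\tl+s)/2)>2$. Then $\mathbb{E}_G[L(\tau-t)]=-1$.

If all types pool at $m^i$, their payoffs are
\[
U_i(\tau)=\beta(m^i)-1+c(m^i,t)-c(m^i,\tau)\ge-B,
\]
and $\Gamma_{U_i}=\Gamma_i$. Use the belief $G$ at $m^i$, where $\Gamma_i(m^i)=S$. At $m\ne m^i$, use the point mass at $\tau=\min\Gamma_i(m)$. If $\tau=t$, then $m\in K_i$ and
\[
w(m)-c(m,t)=\beta(m)\le\beta(m^i)-1=U_i(t).
\]
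If $\tau\le s$, then
\[
w(m)-c(m,\tau)\le B+2-L(t-s)=-B\le U_i(\tau).
\]
Since $\tau\in\Gamma_{U_i}(m)$, both cases give $w(m)\le W_{U_i}(m)$. No type gains by deviating, so both pools are D1 equilibria. The atom $t$ obtains $1$ in the first and $0$ in the second.
\end{proof}

\section*{Proof of Theorem \ref{hs}}

Moving from any other feasible signal toward $\mb=(M,0)$ strictly raises $m_1$. By Proposition \ref{check}(a), $\mb$ is the only trap. The function $f-c$ is strictly concave in $m$. For $s<t$, $c(\cdot,t)-c(\cdot,s)$ is a decreasing function of $m_1$, and hence quasi-convex. Theorem \ref{char} gives a unique outcome.\footnote{Han and Sam use the consistency notion of Ramey (1996) for pure strategies: Bayes' rule at signals of positive probability, and support equal to the closure of the set of senders at other on-path signals. Their D1 equilibria satisfy Conditions 1 and 3, which are all that Corollary \ref{reveal} uses. By that corollary, each on-path signal $m\ne\mb$ of probability zero has a single sender, who is identified. So Condition 2 holds too, and our uniqueness result covers their notion.} For $t<t_h$, $\Sigma(t)$ is a singleton $\{m^*(t)\}$ with $m^*(t)\ne\mb$. The function $m^*$ is continuous there, because $\Sigma$ has a compact graph.

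We prove (b) first. The set $\Gamma(m)$ depends only on $m_1$. Let $m\in\Sigma(t)\setminus\{\mb\}$, so that $m_1<M$. Every feasible $m'=(m_1,y)$ differs from $\mb$ and has $t\in\Gamma(m')$. By Lemma \ref{escape},
\[
f(m',t)-c(m',t)\le U^*(t)=f(m,t)-c(m,t).
\]
So $m_2$ maximizes $\alpha y-h(y)$ on $[0,M-m_1]$, which gives \eqref{m2}. By Corollary \ref{reveal}, this covers every optimal signal except $\mb$, and $\mb$ satisfies \eqref{m2} directly.

Adding the two inequalities that define membership in $\Gamma$ and using single crossing gives
\begin{equation}\label{mono}
t<t',\quad t\in\Gamma(m),\quad t'\in\Gamma(m')\quad\Longrightarrow\quad m_1\le m_1'.
\end{equation}
Together with \eqref{m2}, this proves the monotonicity claims. The beliefs in Lemma \ref{exist} depend only on $m_1$, since $\mb$ is the only feasible signal with $m_1=M$.

For (a), the sets $\Sigma(t)$ are disjoint, and $m_1^*$ determines $m_2^*$. So $m_1^*$ is injective on $[\tl,t_h)$, and it is strictly increasing by \eqref{mono}. Let $m$ be optimal for $t<t_h$. Then $m\ne\mb$, so $m\in\Sigma(t')$ with $t'=\max\Gamma(m)\ge t$. If $t'>t$, \eqref{mono} would make $m_1^*$ constant on $(t,\min\{t',t_h\})$. Hence $t'=t$ and $m=m^*(t)$. Types above $t_h$ are covered by Lemma \ref{above}.

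For (c), let $V(x)=\min_{t\in T}[U^*(t)+c^0(x,t)]$. On the open interval $I=m_1^*((\tl,t_h))$, the continuous function $\nu(x)$ is a minimizer. For $x,x'\in I$,
\[
c^0(x',\nu(x'))-c^0(x,\nu(x'))\le V(x')-V(x)\le c^0(x',\nu(x))-c^0(x,\nu(x)).
\]
So $V$ is continuously differentiable on $I$, with $V'(x)=c^0_x(x,\nu(x))$.

Next, $H'(x)=0$ for $x<M-m_2^\circ$, and $H'(x)=h'(M-x)-\alpha$ for $x>M-m_2^\circ$. The derivative of the convex differentiable function $h$ is continuous, and $h'(m_2^\circ)=\alpha$. Thus $H$ is continuously differentiable on $(0,M)$. Finally, $m^*(t)\in\Sigma(t)$ and \eqref{m2} give
\[
f^0(x,\nu(x))+H(x)=V(x)\qquad\text{on }I.
\]
Since $f^0_t>0$, the implicit function theorem gives (c). \qed

\section*{Proof of Corollary \ref{multi}}

Let $\zeta:T\to Z$ be continuously differentiable. Priors carried by its graph give the model of Section 2 with cost $c(m,t,\zeta(t))$. By Theorem \ref{main}(b), this cost has a single trap. By Lemma \ref{top}(a), two paths that agree at two values of $t$ have the same trap. Given any two paths, convexity of $Z$ provides a third that agrees with the first near $\tl$ and with the second near $\tu$. So all paths have the same trap $\mb$.

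For $s<t$ and $z,z'\in Z$, take a path with $\zeta(s)=z'$ and $\zeta(t)=z$. Lemma \ref{top}(b) gives
\[
c(\mb,t,z)-c(m,t,z)\le c(\mb,s,z')-c(m,s,z').
\]
Let $s\uparrow t$, and then exchange $z$ and $z'$. This shows that $c(\mb,t,z)-c(m,t,z)$ does not depend on $z$ when $t>\tl$. Continuity extends this to $t=\tl$. Subtracting the expressions for $m$ and $m'$ completes the proof. \qed

\section*{References}

\begin{description}
\item Banks, J. and J. Sobel (1987), ``Equilibrium selection in signaling games,'' \emph{Econometrica} 55, 647--661.
\item Chen, C.-H., J. Ishida and W. Suen (2022), ``Signaling under double-crossing preferences,'' \emph{Econometrica} 90, 1225--1260.
\item Cho, I.-K. and D. Kreps (1987), ``Signaling games and stable equilibria,'' \emph{Quarterly Journal of Economics} 102, 179--221.
\item Cho, I.-K. and J. Sobel (1990), ``Strategic stability and uniqueness in signaling games,'' \emph{Journal of Economic Theory} 50, 381--413.
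\item Engers, M. (1987), ``Signalling with many signals,'' \emph{Econometrica} 55, 663--674.
\item Han, S. and A. Sam (2024), ``Multidimensional signaling with a resource constraint,'' arXiv:2402.14003.
\item Ishii, H. (1987), ``Perron's method for Hamilton--Jacobi equations,'' \emph{Duke Mathematical Journal} 55, 369--384.
\item Kartik, N. (2009), ``Strategic communication with lying costs,'' \emph{Review of Economic Studies} 76, 1359--1395.
\item Mailath, G. (1987), ``Incentive compatibility in signaling games with a continuum of types,'' \emph{Econometrica} 55, 1349--1365.
\item Ramey, G. (1996), ``D1 signaling equilibria with multiple signals and a continuum of types,'' \emph{Journal of Economic Theory} 69, 508--531.
\item Riley, J. (1979), ``Informational equilibrium,'' \emph{Econometrica} 47, 331--359.
\item Vaccari, F. (2026), ``The market for AI-assisted signaling,'' arXiv:2611.02910.
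\end{description}

\end{document}
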